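\documentclass[journal,draftcls,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\BP}{\mathsf{BP}}
\newcommand{\rank}{\mathsf{rank}}
\newcommand{\vol}{\operatorname{vol}}

\title{Bin Packing Determines the Single-Error Detection Thresholds of Linear Analog Error-Correcting Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Analog error-correcting codes (Analog ECCs) protect approximate vector-matrix multiplication against outlying errors in the presence of bounded noise. Recent work has determined the best single-error detection threshold of a linear code when all positions share one noise level and one threshold. In this paper, we determine the entire achievable region. Let position $i$ have noise level $\delta_i$ and threshold $\Delta_i$. We prove that a linear single-error-detecting code of redundancy $r$ exists if and only if items of sizes $2\delta_i/\Delta_i$ can be packed into $r$ unit bins. Thus every linear single-error-detecting code is matched, at all positions simultaneously, by a weighted partitioned checksum of the same redundancy.

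The same argument shows that the rank of any complex square matrix is at least the bin packing number of the ratios $|a_{i,i}|/\sum_j|a_{i,j}|$. This is the optimal form of a 1954 inequality of Fan and Hoffman, and it gives the exact Gershgorin-type region for eigenvalues of each geometric multiplicity.

Finally, we give lower bounds for nonlinear systematic codes of length $n$. A code that detects at every scale of the noise, as linear codes do, has redundancy at least $\Lambda=\sum_i2\delta_i/\Delta_i$. A code with a continuous encoder that detects at just one scale has redundancy at least $\Lambda/(4\ln(36n/\Lambda))$.
\end{abstract}

\section{Introduction}\label{sec:1}

A vector-matrix product computed on an analog accelerator, or in low-precision arithmetic, is slightly wrong in every entry. A hardware fault can also make one entry badly wrong, and the two effects must be told apart. The standard remedy is algorithm-based fault tolerance (ABFT) \cite{HA}. In its partitioned form, it divides the output into blocks and tests one checksum per block.

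Roth's theory of Analog ECCs \cite{Roth} makes it possible to ask whether anything better exists. The exact output $\bs c$ lies in a linear $[n,k]$ code $\cC\subseteq\R^n$ of redundancy $r=n-k$, and one observes
\begin{align}\label{eq:model}
\bs y=\bs c+\bs\varepsilon+\bs e .
\end{align}
Here $\|\bs\varepsilon\|_\infty\le\delta$ and, for single-error detection, $\bs e$ has at most one nonzero entry. The decoder must accept if $\bs e=\bs0$ and raise a flag if $\|\bs e\|_\infty>\Delta$. This is possible exactly when $\Delta\ge2(\mathsf h_1(\cC)+1)\delta$, where the height $\mathsf h_1(\cC)$ is the maximum ratio of the two largest magnitudes in a nonzero codeword \cite{Roth}. See \cite{RZYSJ} for the computation of heights and \cite{JLHH} for bounds on error correction.

Partitioned checksums attain $\mathsf h_1(\cC)=\lceil k/r\rceil$, and Roth asked when this is optimal \cite[Problem 1]{Roth}. Jiang \emph{et al.} \cite{JLHBZH} proved $\mathsf h_1(\cC)\ge k/r$ by combining separation of zonotopes with a trace estimate. This settles the case $r\mid k$, and they interpreted it as an optimality theorem for partitioned ABFT. The bound $\lceil k/r\rceil$ for the remaining parameters, conjectured in \cite{JLHBZH}, was then proved by Li \emph{et al.} \cite{Li}.

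These results compare codes through one number, the threshold at the worst position under equal noise levels. They leave open whether a code with overlapping checks can gain at some positions without losing at others. They also leave open the case of unequal noise, which is the usual one in floating-point arithmetic, since the rounding bound for an inner product depends on the column involved \cite{Higham}. The optimality of partitioned ABFT therefore rests on the following question.

\textbf{Problem A: Given a noise level $\delta_i$ and a threshold $\Delta_i$ for each position $i$, what is the least redundancy of a linear code that detects a single error? Can a linear code ever outperform all weighted partitioned checksums?}

The trace method also depends on the code being a subspace, which raises a second question.

\textbf{Problem B: Do the lower bounds persist for nonlinear codes?}

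In this paper, we first solve \textbf{Problem A} completely. The least redundancy is the number of unit bins needed to pack items of sizes $s_i=2\delta_i/\Delta_i$, and a weighted partitioned checksum always attains it (Theorem \ref{th:main}). In particular, the best common threshold is twice the minimum makespan of jobs of lengths $\delta_i$ on $r$ identical machines. The bounds of \cite{JLHBZH,Li} correspond to identical items. When $\sum_is_i=r$, we also show that no other linear code meets the requirements (Theorem \ref{th:unique}).

The converse has to produce a partition from an arbitrary real matrix. We obtain it by assigning the columns, with signs, to $r$ groups so that the determinant of the group sums is as large as possible. Maximizing a determinant to select coordinates is a classical idea, which underlies Auerbach bases and Lewis' lemma \cite{Lewis}. The point here is that a maximizer over assignments is itself the required packing.

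Next, we apply the argument to matrices. Fan and Hoffman \cite{FH} proved that
\begin{align}\label{eq:FH}
\rank(A)\ge\sum_i\frac{|a_{i,i}|}{\sum_j|a_{i,j}|},
\end{align}
an inequality closely related to the trace estimate of \cite{JLHBZH}. We show that the sum can be replaced by the bin packing number of its terms, and that this is best possible (Theorem \ref{th:rank}). It follows that Brauer's ovals of Cassini \cite{Brauer} have an exact counterpart for every geometric multiplicity.

Finally, we give a partial answer to \textbf{Problem B}. For systematic codes that detect at every scale of the noise, the bound $\mathsf h_1\ge k/r$ holds with no assumption on the encoder, and the bin packing bound holds if the encoder is differentiable at one point (Theorem \ref{th:allscale}). At a single scale, a continuous systematic encoder can gain at most a logarithmic factor (Theorem \ref{th:onescale}). We do not know whether that factor is needed.

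Section \ref{sec:2} fixes the notation and the model. Section \ref{sec:3} solves \textbf{Problem A}, and Section \ref{sec:4} contains the results on matrices. Section \ref{sec:5} treats \textbf{Problem B} and discusses the results. Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

\subsection{Notations and Mathematical Definitions}

Table \ref{tab:1} lists our notation. For codes, we always assume $1\le r<n$.

\begin{table}[htpb]
\centering
\caption{Notation.}\label{tab:1}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{c|p{0.74\linewidth}}
\hline\hline
Notation & Description\\
\hline
$[0,n-1]$ & The index set $\{0,1,\ldots,n-1\}$.\\
\hline
$\F$ & Either $\R$ or $\mathbb C$.\\
\hline
$\bs1_i$ & The $i$-th standard basis vector.\\
\hline
$\cQ(\bs\delta)$ & The box $\{\bs\varepsilon\in\R^n:|\varepsilon_j|\le\delta_j\text{ for all }j\}$.\\
\hline
$X\pm Y$ & The set $\{\bs x\pm\bs y:\bs x\in X,\ \bs y\in Y\}$.\\
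\hline
$\vol$, $\dim_H$ & Lebesgue measure and Hausdorff dimension.\\
\hline
$\BP(\bs s)$ & For $0\le s_i\le1$, the least number of sets (bins) into which $\{i:s_i>0\}$ can be partitioned so that the $s_i$ in each set sum to at most $1$. It is nondecreasing in each $s_i$, and $\BP(\bs0)=0$.\\
\hline\hline
\end{tabular}
\end{table}

Vectors $\bs g_0,\ldots,\bs g_{n-1}$ that span $\F^r$ generate the body $Z=\{\sum_j\alpha_j\bs g_j:\bs\alpha\in\F^n,\ \|\bs\alpha\|_\infty\le1\}$, which is a zonotope when $\F=\R$. It is the unit ball of the norm
\begin{align}\label{eq:norm}
\|\bs v\|_Z=\min\Big\{\|\bs\alpha\|_\infty:\ \sum_j\alpha_j\bs g_j=\bs v\Big\}.
\end{align}

The following form of Gromov's waist inequality \cite{Gromov} is used only in Theorem \ref{th:onescale}. It is the case of the uniform measure on a cube in Klartag's inequality for centrally symmetric convex bodies, with the constant weakened for convenience.

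\begin{theorem}[{\cite[Section 5]{Klartag}}]\label{th:waist}
Let $K=[-R,R]^n\subset\R^n$ with $R>0$, let $1\le r\le n$ and $0<\eta<1$, and let $F:K\to\R^r$ be continuous. Then some fiber $E=F^{-1}(\bs w)$ satisfies $\vol(E+\eta K)\ge(\eta/3)^r\vol(K)$.
\end{theorem}

\subsection{Analog Error-Correcting Codes}

A \emph{code} is any nonempty set $\cC\subseteq\R^n$. Let $\bs\delta,\bs\Delta\in\R^n$ have positive entries. We call $\cC$ \emph{$(\bs\delta,\bs\Delta)$-detecting} if some decoder satisfies the following for all $\bs c\in\cC$ and $\bs\varepsilon\in\cQ(\bs\delta)$.

(D1) It accepts $\bs c+\bs\varepsilon$.

(D2) It flags $\bs c+\bs\varepsilon+e\bs1_i$ whenever $i\in[0,n-1]$ and $|e|>\Delta_i$.

Such a decoder exists exactly when no word falls under both rules, that is, when
\begin{align}\label{eq:chord}
\bs y,\ \bs y+e\bs1_i\in\cC+\cQ(\bs\delta)\quad\Longrightarrow\quad|e|\le\Delta_i .
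\end{align}
This forces $\Delta_i\ge2\delta_i$, which we assume from now on. We define the \emph{load} of position $i$ and the \emph{total load} by
\begin{align*}
s_i=\frac{2\delta_i}{\Delta_i}\le 1,\qquad\Lambda=\sum_{i=0}^{n-1}s_i .
\end{align*}
Part (ii) of the next lemma is \cite[Proposition 9]{Roth} with unequal levels.

\begin{lemma}\label{lem:criterion}
(i) A code $\cC$ is $(\bs\delta,\bs\Delta)$-detecting if and only if, for all $\bs d\in\cC-\cC$ and all $i$,
\begin{align*}
|d_j|\le2\delta_j\ \text{ for all }j\ne i\quad\Longrightarrow\quad|d_i|\le\Delta_i-2\delta_i .
\end{align*}
(ii) Let $\cC$ be the kernel of a real $r\times n$ matrix of rank $r$ with columns $\bs m_j$, and let $Z$ be generated by the vectors $\bs g_j=\delta_j\bs m_j$. Then $\cC$ is $(\bs\delta,\bs\Delta)$-detecting if and only if $\|\bs g_i\|_Z\ge s_i$ for all $i$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:chord} says that $e\bs1_i\in(\cC-\cC)+2\cQ(\bs\delta)$ implies $|e|\le\Delta_i$. The box $\bs d+2\cQ(\bs\delta)$ meets the $i$-th axis exactly when $|d_j|\le2\delta_j$ for all $j\ne i$, and the largest $|e|$ on the intersection is $|d_i|+2\delta_i$. This proves (i). In (ii), we have $e\bs1_i\in\cC+2\cQ(\bs\delta)$ if and only if $e\bs m_i\in2Z$, that is, $|e|\cdot\|\bs g_i\|_Z\le2\delta_i$. This inequality implies $|e|\le\Delta_i$ exactly when $\|\bs g_i\|_Z\ge s_i$.
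\end{proof}

A \emph{weighted partitioned checksum} with $r$ blocks is an $[n,n-r]$ code of the form
\begin{align}\label{eq:checksum}
\Big\{\bs c\in\R^n:\ \sum_{j\in S_a}\gamma_jc_j=0\ \text{ for all }a\in[0,r-1]\Big\},
\end{align}
where the nonempty sets $S_0,\ldots,S_{r-1}$ partition $[0,n-1]$ and all weights $\gamma_j$ are nonzero.

\section{The Solution of \textbf{Problem A}}\label{sec:3}

\subsection{Geometric Insights}

By Lemma \ref{lem:criterion}, the largest load that position $i$ can carry is $\|\bs g_i\|_Z$, the length of the $i$-th generator measured against the whole zonotope. For the code \eqref{eq:checksum}, $Z$ is a box. The generators of one block lie along one axis, so their norms add up to $1$. Each block thus behaves like a bin of unit capacity.

A general zonotope has no preferred axes, so we look for them. Divide the generators into $r$ groups, choose signs, and add up each group. The $r$ sums generate a parallelepiped inside $Z$. Take the largest such parallelepiped, and use coordinates in which it is the cube $[-1,1]^r$. Moving a generator from group $a$ to group $b$ changes the relative volume by the magnitude of its $b$-th coordinate minus that of its $a$-th coordinate. Since no move increases the volume, every generator is largest in the coordinate of its own group. These coordinates add up to $1$ in each group, just as they do for a box.

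\subsection{Proof of the Main Theorem}

We first make this argument precise. The complex case is needed in Section \ref{sec:4}.

\begin{lemma}\label{lem:pack}
Let $\bs g_0,\ldots,\bs g_{n-1}$ span $\F^r$, where $r\ge1$, and let $Z$ be the body they generate. Then $[0,n-1]$ has a partition into nonempty sets $S_0,\ldots,S_{r-1}$ such that
\begin{align*}
\sum_{i\in S_a}\|\bs g_i\|_Z\le1\qquad\text{for all }a\in[0,r-1].
\end{align*}
\end{lemma}

\begin{proof}
\textbf{Part 1: An extremal assignment.}
An \emph{assignment} consists of a map $\pi:[0,n-1]\to[0,r-1]$ and scalars $\omega_j\in\F$ with $|\omega_j|\le1$. It defines the sets $S_a=\pi^{-1}(a)$ and the $r\times r$ matrix
\begin{align*}
B=\sum_{j=0}^{n-1}\omega_j\,\bs g_j\bs1_{\pi(j)}^T,
\end{align*}
whose $a$-th column is $\sum_{j\in S_a}\omega_j\bs g_j$. By compactness, some assignment maximizes $|\det B|$, and we fix it. The maximum is positive, since we may send $r$ independent vectors to distinct groups with scalar $1$ and give all other vectors scalar $0$. Hence $B$ is invertible and every $S_a$ is nonempty.

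\textbf{Part 2: Comparison of norms.}
If $\bs v=B\bs t$, then $\bs v=\sum_j\omega_jt_{\pi(j)}\bs g_j$. By Eq. \eqref{eq:norm},
\begin{align}\label{eq:compare}
\|\bs v\|_Z\le\|B^{-1}\bs v\|_\infty\qquad\text{for all }\bs v\in\F^r .
\end{align}

\textbf{Part 3: Moving one generator.}
Fix $i$, and write $a=\pi(i)$, $\bs z=B^{-1}\bs g_i$ and $w_i=\omega_iz_a$. Take any $b\in[0,r-1]$, possibly $b=a$, and any $\omega\in\F$ with $|\omega|=1$. Replacing $(\pi(i),\omega_i)$ by $(b,\omega)$ gives an assignment with matrix
\begin{align*}
B'=B+\bs g_i(\omega\bs1_b-\omega_i\bs1_a)^T=B\big(I+\bs z(\omega\bs1_b-\omega_i\bs1_a)^T\big).
\end{align*}
Since $\det(I+\bs z\bs x^T)=1+\bs x^T\bs z$, maximality gives
\begin{align*}
|1-w_i+\omega z_b|=\frac{|\det B'|}{|\det B|}\le1 .
\end{align*}
For a suitable $\omega$, the left side equals $|1-w_i|+|z_b|$. As $b$ is arbitrary, we obtain
\begin{align}\label{eq:local}
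\|B^{-1}\bs g_i\|_\infty\le1-|1-w_i|\le\operatorname{Re}w_i .
\end{align}

\textbf{Part 4: Summing over a group.}
We have $\sum_{i\in S_a}\omega_iB^{-1}\bs g_i=B^{-1}B\bs1_a=\bs1_a$. The $a$-th coordinate of this identity reads $\sum_{i\in S_a}w_i=1$. Eqs. \eqref{eq:compare} and \eqref{eq:local} now give $\sum_{i\in S_a}\|\bs g_i\|_Z\le\sum_{i\in S_a}\operatorname{Re}w_i=1$.
\end{proof}

We can now solve \textbf{Problem A}.

\begin{theorem}\label{th:main}
Let $1\le r<n$, and let $\bs\delta,\bs\Delta$ have loads $s_i=2\delta_i/\Delta_i$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some linear $[n,n-r]$ code over $\R$ is $(\bs\delta,\bs\Delta)$-detecting.
\item[(b)] $\BP(\bs s)\le r$.
\item[(c)] Some weighted partitioned checksum with $r$ blocks and weights $\gamma_j=1/\Delta_j$ is $(\bs\delta,\bs\Delta)$-detecting.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1: The converse.}
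Assume (a). Lemma \ref{lem:criterion}(ii) gives $s_i\le\|\bs g_i\|_Z$ for all $i$, so the partition from Lemma \ref{lem:pack} packs $\bs s$ into $r$ bins. This is (b).

\textbf{Part 2: The construction.}
Assume (b). After splitting bins if necessary, we have a packing into exactly $r$ nonempty bins $S_a$. Take the code \eqref{eq:checksum} with $\gamma_j=1/\Delta_j$, and flag $\bs y$ if and only if
\begin{align*}
\Big|\sum_{j\in S_a}\frac{y_j}{\Delta_j}\Big|>\frac12\qquad\text{for some }a .
\end{align*}
The codeword contributes $0$ to each sum. The noise contributes at most $\sum_{j\in S_a}s_j/2\le1/2$ in absolute value, so (D1) holds. An error with $|e|>\Delta_i$ at position $i$ contributes more than $1$ in absolute value to the sum of its block, so (D2) holds. This is (c), and (c) clearly implies (a).
\end{proof}

\begin{corollary}\label{cor:makespan}
For noise levels $\bs\delta$, the least common threshold $\Delta_0=\cdots=\Delta_{n-1}$ attained by a linear code of redundancy $r$ is
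\begin{align}\label{eq:makespan}
\Delta^*(\bs\delta,r)=2\min_{S_0,\ldots,S_{r-1}}\ \max_a\sum_{j\in S_a}\delta_j ,
\end{align}
where the minimum is over partitions of $[0,n-1]$. Unweighted block sums attain it.
\end{corollary}

\begin{proof}
A set $S_a$ fits in a bin exactly when $2\sum_{j\in S_a}\delta_j$ is at most the common threshold. The weights in Theorem \ref{th:main}(c) are all equal.
\end{proof}

With equal noise levels $\delta$, Eq. \eqref{eq:makespan} gives $2\lceil n/r\rceil\delta$, which is the result of \cite{Li}. For an example with unequal levels, take $r=2$ and $\bs\delta=(6,5,5,4,4)$. The averaging bound $\Lambda\le r$ gives $\Delta^*\ge24$, and so does the equal-noise bound applied at the smallest level. The true value is $26$.

\subsection{Uniqueness of the Optimal Codes}

When the bins must be full, partitioned checksums are the only linear solutions.

\begin{theorem}\label{th:unique}
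Suppose that $\Lambda=r$. Then every $(\bs\delta,\bs\Delta)$-detecting linear $[n,n-r]$ code has the form \eqref{eq:checksum} with $\gamma_j=\pm1/\Delta_j$ and $\sum_{j\in S_a}s_j=1$ for every $a$. In particular, if $r\mid k$, then the linear $[n,k]$ code with $\mathsf h_1(\cC)=k/r$ is unique up to permutations and sign changes of the coordinates.
\end{theorem}

\begin{proof}
\textbf{Part 1: A volume identity.}
Use the notation of Lemma \ref{lem:criterion}(ii), and note that every $\bs g_i$ is nonzero. Let $P_i$ be the orthogonal projection along $\bs g_i$, and let $V_i=2\|\bs g_i\|_2\vol_{r-1}(P_iZ)$, with $\vol_0=1$. For positive $t_j$, the volume of the zonotope generated by the $t_j\bs g_j$ is a homogeneous polynomial of degree $r$ in $\bs t$ \cite{Shephard}. Its $i$-th partial derivative at $(1,\ldots,1)$ is $V_i$. Euler's identity therefore gives $\sum_iV_i=r\vol(Z)$.

\textbf{Part 2: The zonotope is a prism along every generator.}
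Fix $i$. A supporting hyperplane of $Z$ at $\bs g_i/\|\bs g_i\|_Z$ gives a vector $\bs u$ with $\langle\bs u,\bs g_i\rangle=\|\bs g_i\|_Z$ and $|\langle\bs u,\bs z\rangle|\le1$ on $Z$. Thus $Z$ lies in the prism
\begin{align*}
\Pi_i=\{\bs z:P_i\bs z\in P_iZ,\ |\langle\bs u,\bs z\rangle|\le1\},
\end{align*}
whose volume is $V_i/\|\bs g_i\|_Z$. Hence $s_i\vol(Z)\le\|\bs g_i\|_Z\vol(Z)\le V_i$. Since $\Lambda=r$, summing over $i$ shows that all these inequalities are equalities. So $\|\bs g_i\|_Z=s_i$ and $Z=\Pi_i$.

\textbf{Part 3: Identification of the code.}
We have $Z=W+J$, where $W=Z\cap\bs u^\perp$ and $J$ is a segment parallel to $\bs g_i$. We also have $Z=Z'+Z''$, where $Z'$ is generated by the $\bs g_j$ in $\bs u^\perp$ and $Z''$ by the others. The face of $Z$ that maximizes $\langle\bs u,\cdot\rangle$ is a translate of both $W$ and $Z'$. Both sets are symmetric about the origin, so $W=Z'$. Subtracting support functions gives $Z''=J$. Hence $\langle\bs u,\bs g_j\rangle\ne0$ exactly when $\bs g_j$ is parallel to $\bs g_i$.

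Such a vector $\bs u$ exists for every $i$, so the distinct directions of the generators are linearly independent. They span $\R^r$, so there are $r$ of them, and the code has the form \eqref{eq:checksum}. Scale each check so that $\sum_{j\in S_a}|\gamma_j|\delta_j=1/2$. Then $s_i=\|\bs g_i\|_Z=2|\gamma_i|\delta_i$, which gives $|\gamma_i|=1/\Delta_i$ and $\sum_{j\in S_a}s_j=1$. The last assertion is the case $\delta_i=1$, $\Delta_i=2n/r$.
\end{proof}

\section{The Optimal Form of the Fan--Hoffman Inequality}\label{sec:4}

For $A=(a_{i,j})\in\mathbb C^{n\times n}$, let $\rho_i(A)=|a_{i,i}|/\sum_j|a_{i,j}|$, with $\rho_i(A)=0$ for a zero row.

\begin{theorem}\label{th:rank}
Every $A\in\mathbb C^{n\times n}$ satisfies
\begin{align*}
\rank(A)\ge\BP\big(\rho_0(A),\ldots,\rho_{n-1}(A)\big).
\end{align*}
Conversely, for any numbers $0\le s_i\le1$, some nonnegative matrix $A$ has rank $\BP(\bs s)$ and $\rho_i(A)\ge s_i$ for all $i$.
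\end{theorem}

\begin{proof}
Let $r=\rank(A)$. The case $r=0$ is trivial. Otherwise, write $a_{i,j}=\bs u_i^T\bs g_j$, where the $\bs g_j$ span $\mathbb C^r$. Fix $i$, and write $\bs g_i=\sum_j\alpha_j\bs g_j$ with $\|\bs\alpha\|_\infty=\|\bs g_i\|_Z$. Then
\begin{align*}
|a_{i,i}|=\Big|\sum_j\alpha_ja_{i,j}\Big|\le\|\bs g_i\|_Z\sum_j|a_{i,j}| .
\end{align*}
So $\rho_i(A)\le\|\bs g_i\|_Z$, and Lemma \ref{lem:pack} packs these numbers into $r$ bins.

For the converse, take an optimal packing of the positive entries of $\bs s$. Set $a_{i,j}=s_j$ if $i$ and $j$ lie in the same bin, and $a_{i,j}=0$ otherwise. Each bin gives a diagonal block of rank one. Row $i$ has diagonal entry $s_i$ and sum at most $1$.
\end{proof}

Inequality \eqref{eq:FH} follows because the number of bins is at least the total size of the items. The nonsingularity of strictly diagonally dominant matrices follows because items larger than $1/2$ need separate bins. The theorem also locates multiple eigenvalues exactly.

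\begin{corollary}\label{cor:gersh}
Fix centers $c_i\in\mathbb C$ and radii $R_i\ge0$. Let $\Omega$ be the set of complex $n\times n$ matrices with $a_{i,i}=c_i$ and $\sum_{j\ne i}|a_{i,j}|\le R_i$ for all $i$. For $z\in\mathbb C$, let
\begin{align*}
s_i(z)=\frac{|z-c_i|}{|z-c_i|+R_i},
\end{align*}
with $s_i(z)=0$ if $z=c_i$. For $1\le k\le n$, the number $z$ is an eigenvalue of geometric multiplicity at least $k$ of some matrix in $\Omega$ if and only if $\BP(\bs s(z))\le n-k$.
\end{corollary}

\begin{proof}
If $A\in\Omega$, then $\rho_i(A-zI)\ge s_i(z)$, so necessity follows from Theorem \ref{th:rank}. For sufficiency, take the matrix constructed above for $\bs s(z)$, and multiply row $i$ by $(c_i-z)/s_i(z)$ whenever $s_i(z)>0$. The rank is unchanged, and the diagonal entries become $c_i-z$. Each scaled row has off-diagonal absolute sum at most $|c_i-z|(1-s_i(z))/s_i(z)=R_i$, and the other rows are zero. Adding $zI$ gives the required matrix.
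\end{proof}

For $k=1$ and $n\ge2$, the condition says that $s_i(z)+s_j(z)\le1$ for some $i\ne j$, or equivalently $|z-c_i||z-c_j|\le R_iR_j$. These are Brauer's ovals \cite{Brauer}, whose sharpness for $\Omega$ is due to Varga and Krautstengl \cite{VK}.

\section{Lower Bounds for \textbf{Problem B}}\label{sec:5}

\subsection{Volume Growth}

A code is \emph{systematic of redundancy $r$} if it equals $\{(\bs x,G(\bs x)):\bs x\in\R^k\}$ for some map $G:\R^k\to\R^r$, where $k=n-r$. Every linear $[n,k]$ code has this form after a permutation of the coordinates. A nonlinear code has no zonotope, so we study the volume of its neighborhoods instead. Let $Q$ be the interior of $\cQ(\bs\delta)$.

\begin{lemma}\label{lem:growth}
Let $E\subset\R^n$ be a bounded $(T\bs\delta,T\bs\Delta)$-detecting code, and let $v(t)=\vol(E+tQ)$. For $0<t<t'\le T$,
\begin{align*}
v(t')\ge\Big(1+\Lambda\,\frac{t'-t}{T}\Big)v(t).
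\end{align*}
\end{lemma}

\begin{proof}
Enlarge $tQ$ to $t'Q$ one coordinate at a time. Just before step $i$, we have an open set $U\subseteq E+TQ$. By Eq. \eqref{eq:chord}, each section of $U$ by a line parallel to $\bs1_i$ has length at most $T\Delta_i$. Step $i$ extends each nonempty section by $(t'-t)\delta_i$ beyond both its infimum and its supremum. Its length is therefore multiplied by at least $1+s_i(t'-t)/T$. By Fubini's theorem, so is the volume. The product of these $n$ factors is at least $1+\Lambda(t'-t)/T$.
\end{proof}

\subsection{Codes That Detect at Every Scale}

We say that $\cC$ \emph{detects at every scale} if it is $(T\bs\delta,T\bs\Delta)$-detecting for all $T>0$. A linear $(\bs\delta,\bs\Delta)$-detecting code has this property automatically. By Lemma \ref{lem:criterion}(i), the property is equivalent to
\begin{align}\label{eq:cone}
|d_i|\le(\Delta_i-2\delta_i)\max_{j\ne i}\frac{|d_j|}{2\delta_j}\qquad\text{for all }\bs d\in\cC-\cC\text{ and all }i .
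\end{align}
Accordingly, for a nonlinear code we define $\mathsf h_1(\cC)$ as the supremum of the ratio of the two largest magnitudes over all nonzero $\bs d\in\cC-\cC$.

\begin{theorem}\label{th:allscale}
Let $\cC\subseteq\R^n$ detect at every scale.
\begin{enumerate}
\item[(i)] We have $\dim_H\cC\le n-\Lambda$. If $\cC$ is systematic of redundancy $r$, with any map $G$, then $r\ge\Lambda$.
\item[(ii)] If $\cC$ is systematic of redundancy $r$ and $G$ is differentiable at some point, then $r\ge\BP(\bs s)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Part 1: The dimension bound.}
Let $E$ be a nonempty bounded subset of $\cC$, and let $0<t<1$. Apply Lemma \ref{lem:growth} to each pair of consecutive terms of $t,t^{(N-1)/N},\ldots,t^{1/N},1$, taking $T$ to be the larger term. This gives
\begin{align*}
v(1)\ge\big(1+\Lambda(1-t^{1/N})\big)^Nv(t).
\end{align*}
Letting $N\to\infty$, we obtain $v(t)\le t^\Lambda v(1)$.

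Choose a maximal family of pairwise disjoint boxes $\bs c+tQ$ with $\bs c\in E$. It has at most $v(t)/\vol(tQ)=O(t^{\Lambda-n})$ members, and the corresponding boxes $\bs c+2tQ$ cover $E$. Hence $\dim_HE\le n-\Lambda$. The same holds for $\cC$, which is a countable union of bounded sets. A systematic code projects onto $\R^k$, so its dimension is at least $k$. This proves (i).

\textbf{Part 2: The tangent code.}
Let $G$ have derivative $D$ at $\bs x_0$. The vectors satisfying the inequalities in \eqref{eq:cone} form a closed cone. This cone contains $(\bs x,(G(\bs x_0+t\bs x)-G(\bs x_0))/t)$ for all $\bs x$ and all $t>0$, and hence contains $(\bs x,D\bs x)$. So the linear $[n,k]$ code $\{(\bs x,D\bs x)\}$ is $(\bs\delta,\bs\Delta)$-detecting, and Theorem \ref{th:main} gives (ii).
\end{proof}

If $\mathsf h_1(\cC)$ is finite, then Eq. \eqref{eq:cone} holds with $\delta_i=1$ and $\Delta_i=2\mathsf h_1(\cC)+2$. Part (i) therefore shows that every systematic code, linear or not, satisfies
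\begin{align*}
\mathsf h_1(\cC)\ge\frac{k}{n-k}.
\end{align*}
Partitioned checksums attain this bound when $n-k$ divides $k$.

\subsection{Codes That Detect at One Scale}

A nonlinear code may be tuned to one particular noise level. Theorem \ref{th:allscale} then does not apply, but continuity alone still gives a lower bound.

\begin{theorem}\label{th:onescale}
Let $\cC$ be a $(\bs\delta,\bs\Delta)$-detecting systematic code of redundancy $r$ whose map $G$ is continuous. Then
\begin{align*}
r\ge\frac{\Lambda}{4\ln(36n/\Lambda)} .
\end{align*}
In particular, if $\Delta_i/\delta_i=\Gamma$ for all $i$, then $\Gamma\ln(18\Gamma)\ge n/(2r)$.
\end{theorem}

\begin{proof}
Rescaling the coordinates preserves the loads, so we may assume that $\delta_i=1$ for all $i$. Let $R=4n/\Lambda\ge4$ and $K=[-R,R]^n$. Apply Theorem \ref{th:waist} to $F(\bs x,\bs z)=\bs z-G(\bs x)$ with $\eta=1/(3R)$. The resulting fiber $E\subseteq K$ lies in a translate of $\cC$, so it is $(\bs\delta,\bs\Delta)$-detecting. Since $\eta K\subset\frac12Q$ and $E+Q\subseteq[-R-1,R+1]^n$, we have
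\begin{align*}
v(1/2)\ge(9R)^{-r}\vol(K),\qquad v(1)\le(1+1/R)^n\vol(K)\le\exp(\Lambda/4)\vol(K).
\end{align*}
Now apply Lemma \ref{lem:growth} with $T=1$ in $N$ equal steps from $1/2$ to $1$. Letting $N\to\infty$ gives $v(1)\ge\exp(\Lambda/2)\,v(1/2)$. Together, the three inequalities yield $\Lambda/4\le r\ln(9R)$, which is the first claim. The second is the case $\Lambda=2n/\Gamma$.
\end{proof}

\subsection{Discussion}

\textbf{Consequences for ABFT.}
Theorem \ref{th:main} shows that overlapping or dense linear checks never help with single-error detection under entrywise bounded noise. This holds for every design objective that is monotone in the individual thresholds. The only design decision is the partition. For rational data, deciding whether a linear code with given redundancy and thresholds exists is therefore strongly NP-complete, as bin packing is \cite{GJ}. On the other hand, the scheduling algorithm of \cite{HS} finds a code within any fixed factor $1+\epsilon$ of $\Delta^*(\bs\delta,r)$ in polynomial time.

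\textbf{Scope of the model.}
The noise levels of all $n$ positions are prescribed independently of the code, and the designer chooses which positions carry check symbols. The box shape of the noise set is essential. If the noise is instead bounded by $\delta$ in Euclidean norm, then the $[3,1]$ repetition code has threshold $\sqrt6\,\delta$ at every position. Every weighted partitioned checksum of length three with two blocks has threshold at least $\sqrt8\,\delta$ at some position.

\textbf{Further discussion.}
Two parts of \textbf{Problem B} remain open. We do not know whether a nowhere differentiable systematic encoder that detects at every scale can have $\Lambda\le r<\BP(\bs s)$. For a common threshold, any such gain is less than $2\max_j\delta_j$. Indeed, Theorem \ref{th:allscale} forces a threshold of at least $2\sum_j\delta_j/r$, while placing each position in the currently lightest block gives $\Delta^*(\bs\delta,r)<2\sum_j\delta_j/r+2\max_j\delta_j$. We also do not know whether the logarithm in Theorem \ref{th:onescale} can be removed.

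\section{Conclusion}\label{sec:6}

We determined all noise levels and thresholds at which a linear Analog ECC of given redundancy can detect a single error. The answer is a bin packing condition, and weighted partitioned checksums attain every point of the region. The underlying lemma gives the optimal form of the Fan--Hoffman rank inequality and the exact Gershgorin-type region for each geometric multiplicity. For nonlinear systematic codes, the total load remains a lower bound on the redundancy if detection holds at every scale, and it does so up to a logarithmic factor if the encoder is continuous and detection holds at one scale.

\end{document}
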